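\documentclass[a4paper,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{pr}{Property}
\newcommand{\E}{{\rm E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Limits on Prescribing the Optimal Exponent of Correct Decoding Probability in Lossy Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Csisz\'ar and K\"orner's correct decoding exponent for a discrete memoryless source is a convex nonincreasing function of the rate and the distortion level, and it is 1-Lipschitz in the rate. We determine how far this list of properties is from being complete. Given a continuous target with these properties and bounded support, we seek a source, with any finite alphabets and any distortion measure, whose exponent is close to the target. The error is the largest overshoot plus the largest undershoot. Its infimum, in the worst case over targets, is $0$ at one positive distortion level, exactly one bit at level zero, and $\log N+O(1)$ on every set of $N$ levels. Over all levels it is exactly $\log(1+L)$ if overshoot is counted only where the target is at most $L$, and it is $\log L+O(\log\log L)$ for targets bounded by $L$.
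\end{abstract}

\section{Introduction}

In both channel coding and lossy source coding, the probability of correct decoding decays exponentially when the rate is on the wrong side of the Shannon limit. For channels, Arimoto~\cite{Arimoto} bounded the exponent and Dueck and K\"orner~\cite{DK} determined it. For discrete memoryless sources, the exponent $G(R,\Delta)$ at rate $R$ and distortion level $\Delta$ is due to Csisz\'ar and K\"orner~\cite{CK}.

Jitsumatsu and Oohama~\cite{JO} gave an iterative method for computing $G$. They first showed that $G$ is monotone, jointly convex, and 1-Lipschitz in $R$. These properties express $G$ through a two-parameter function $\Omega^{(\mu,\lambda)}$, which their iteration evaluates. Related algorithms and dual expressions appear in~\cite{JO2,TZ}. Above the rate distortion function, the exponent of the error probability~\cite{Marton} can be discontinuous~\cite{Ahlswede,J}. For the correct decoding exponent, we know of no earlier result on which shapes can occur.

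In this paper, we ask whether every function with the properties in~\cite{JO} is close to the exponent of some source. At one positive distortion level the answer is yes, with arbitrarily small error. Hence no property of a single such curve that survives uniform limits can be added to the list. At level zero the optimal error is one bit. On any $N$ levels it is $\log N+O(1)$, so it is unbounded on every nondegenerate interval, however short. Over all levels, we find the exact price $\log(1+L)$ of following a target up to height $L$ while staying above it, within the error, everywhere. This lower bound comes from a linear inequality that $e^{-\Omega^{(\mu,\lambda)}}$ satisfies for every source and that the known properties do not imply.

The nearest earlier results that we know concern other objects. Vereshchagin and Vit\'anyi~\cite{VV} realized all shapes of Kolmogorov's structure function with logarithmic error. Erd\H{o}s and K\H{o}v\'ari~\cite{EK} approximated the maximum modulus of an entire function, within a constant factor, by a power series with nonnegative coefficients. Our Lemma~\ref{lm:laplace} is a statement of their type. Its proof borrows equilibrium measures and the weak maximum principle from potential theory~\cite{Ugaheri,Kishi}. Lemma~\ref{lm:maximal} uses the truncation familiar from Marcinkiewicz interpolation.

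Our constructions choose the alphabets and the distortion measure freely, and they are not meant as models of practical sources. Their purpose is to mark the limit of what a general theorem about $G$ can say. The lower bounds hold for all finite alphabets and all distortion measures.

\section{The exponent function and admissible targets}

Logarithms are natural and $|t|^+=\max\{t,0\}$. A \emph{source} consists of finite alphabets $\mathcal X,\mathcal Y$, a distribution $P$ on $\mathcal X$, and a distortion measure $d:\mathcal X\times\mathcal Y\to[0,\infty)$ with $\min_y d(x,y)=0$ for every $x$. For a joint distribution $q$ on $\mathcal X\times\mathcal Y$, let $I(q)$ be its mutual information, $D(q)=D(q_X\|P)$, and $\bar d(q)=\E_q[d(X,Y)]$. For $R,\Delta,\mu\ge0$ and $0\le\lambda\le1$, define
\begin{align*}
G(R,\Delta)&=\min_{q:\,\bar d(q)\le\Delta}\{D(q)+|I(q)-R|^+\},\\
\Omega^{(\mu,\lambda)}&=\min_q\{D(q)+\lambda I(q)+\mu\bar d(q)\}.
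\end{align*}
By~\cite{CK} and~\cite[Lemma~1]{JO}, $G(R,\Delta)$ is the optimal exponent of the probability that a code of rate $R$ meets the distortion level $\Delta$.

\begin{pr}\label{pr:G}
For every source, $g=G$ satisfies the following.
\begin{itemize}
\item[a)] $g$ is nonnegative and nonincreasing in each variable.
\item[b)] $g$ is convex on $[0,\infty)^2$.
\item[c)] $|g(R,\Delta)-g(R',\Delta)|\le|R-R'|$.
\item[d)] $g$ is continuous, and there is $B>0$ such that $g(R,\Delta)=0$ whenever $R\ge B$ or $\Delta\ge B$.
\end{itemize}
\end{pr}

Parts a)--c) are in~\cite[Property~1]{JO}. For d), $G$ vanishes if $R\ge\log|\mathcal X|$ or $\Delta\ge\max d$. A finite function with a)--c) can be discontinuous only at $\Delta=0$, and there it is continuous if it is lower semicontinuous. For $G$, lower semicontinuity follows from compactness.

We call any function $g$ with a)--d) \emph{admissible}. For such $g$, put
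\begin{align*}
\psi_\Delta(\lambda)&=\min_{R\ge0}\{g(R,\Delta)+\lambda R\},\\
\omega_g(\mu,\lambda)&=\min_{R,\Delta\ge0}\{g(R,\Delta)+\lambda R+\mu\Delta\}.
\end{align*}
When $g=G$, the ratio $\psi_\Delta(\lambda)/\lambda$ is the cutoff rate of~\cite{JO}. For $s\ge0$ and a distribution $Q$ on $\mathcal Y$, put
\[
Z(s,\lambda)=e^{-\Omega^{(\lambda s,\lambda)}},\quad
f_{Q,s}(x)=\sum_yQ(y)e^{-sd(x,y)}.
\]
The next lemma collects standard dual expressions (compare~\cite{JO,JO2,TZ}).

\begin{lemma}\label{lm:dual}
Every admissible $g$ satisfies
\begin{align}
g(R,\Delta)&=\sup_{0\le\lambda\le1,\,\mu\ge0}
\{\omega_g(\mu,\lambda)-\lambda R-\mu\Delta\}\label{dual2}\\
&=\max_{0\le\lambda\le1}\{\psi_\Delta(\lambda)-\lambda R\}.\label{dual1}
\end{align}
Every source satisfies $\omega_G(\mu,\lambda)=\Omega^{(\mu,\lambda)}$ and, for $0<\lambda\le1$,
\begin{equation}
Z(s,\lambda)=\max_Q\E_P[f_{Q,s}(X)^\lambda].\label{Z}
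\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:dual}.

We now define the worst-case errors. Below, $\sup_g$ runs over admissible functions and $\inf_G$ runs over the exponents of all sources. For a nonempty set $\cD\subset[0,\infty)$ of distortion levels, let
\[
\kappa(\cD)=\sup_g\inf_G\Big\{
\sup_{\substack{R\ge0\\ \Delta\in\cD}}(G-g)
+\sup_{\substack{R\ge0\\ \Delta\in\cD}}(g-G)\Big\}.
\]
Both inner suprema are nonnegative, since $G$ and $g$ vanish for large $R$. Their sum therefore lies between the uniform distance and twice that distance. For $L>0$, let
\begin{align*}
\kappa_{\rm tr}(L)&=\sup_g\inf_G
\Big\{\sup_{\{g\le L\}}(G-g)+\sup(g-G)\Big\},\\
\kappa_{\rm bd}(L)&=\sup_{g:\,g(0,0)\le L}\inf_G
\{\sup(G-g)+\sup(g-G)\},
\end{align*}
where an unmarked supremum runs over $[0,\infty)^2$. Our results are as follows.

\begin{theorem}\label{th:one}
$\kappa(\{\Delta\})=0$ for every $\Delta>0$, and $\kappa(\{0\})=\log2$.
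\end{theorem}

\begin{theorem}\label{th:N}
For every set $\cD$ of $N\ge3$ levels,
\[
\log\left\lfloor\frac{N+1}{4}\right\rfloor\le\kappa(\cD)\le\log(2N+1).
\]
For every infinite $\cD$, $\kappa(\cD)=\infty$.
\end{theorem}

\begin{theorem}\label{th:all}
For every $L>0$,
\begin{equation}
\kappa_{\rm tr}(L)=\log(1+L).\label{exact}
\end{equation}
More precisely, for every admissible $g$ and $\eps>0$, some source has $G\le g$ on $\{g\le L\}$ and $G\ge g-\log(1+L)-\eps$ everywhere. For $L>1$,
\begin{equation}
\log\frac{L}{6(2+\log L)}\le\kappa_{\rm bd}(L)\le\log(1+L).\label{bounded}
\end{equation}
\end{theorem}

Applying Theorem~\ref{th:all} to $kg(R/k,\Delta)$ with $L=kg(0,0)+\frac12$ shows that Property~\ref{pr:G} is complete after rescaling.

\begin{corollary}
For every admissible $g$ and $k\ge1$, some source satisfies, for all $R,\Delta\ge0$,
\[
0\le g(R,\Delta)-\frac{G(kR,\Delta)}{k}\le\frac{\log(2+kg(0,0))}{k}.
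\]
\end{corollary}

\section{Construction of sources}

This section proves all the upper bounds. Our sources consist of layers. Layer $i$ has probability $p_i$ and offers a finite set $V_i$ of pairs of rate and distortion.

\begin{lemma}\label{lm:layers}
Let $(p_i)$ be a finite probability vector. Let $V_i\subset[0,\infty)^2$ be finite sets, each containing a point with $R=0$ and a point with $\Delta=0$. Put
\[
\Phi(\mu,\lambda)=\sum_ip_i\max_{(R,\Delta)\in V_i}e^{-\lambda R-\mu\Delta}.
\]
For every $\eps>0$, some source satisfies
\[
-\log\Phi(\mu,\lambda)-\eps\le\Omega^{(\mu,\lambda)}\le-\log\Phi(\mu,\lambda)
\]
for all $\mu\ge0$ and $0\le\lambda\le1$.
\end{lemma}

The proof is in Appendix~\ref{app:layers}. For the rest of this section, fix $\eps>0$ and an admissible $g$, with $B$ as in Property~\ref{pr:G}~d). In each proof, $G$ is the exponent of the source that Lemma~\ref{lm:layers} gives for the specified layers.

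\begin{lemma}\label{lm:laplace}
For every $\Delta\ge0$, there is a random variable $\xi$, taking finitely many values in $[0,B]$, such that
\[
e^{-\eps-\psi_\Delta(\lambda)}\le\E[e^{-\lambda\xi}]\le2e^{-\psi_\Delta(\lambda)},
\quad0\le\lambda\le1.
\]
\end{lemma}

{\it Proof:} The function $\psi=\psi_\Delta$ is concave, its slopes lie in $[0,B]$, and $\psi(0)=0$. Take an integer $m\ge B/\eps$. For $k=0,\dots,m$, let $\lambda_k=k/m$, and let $R_k\in[0,B]$ attain $\psi(\lambda_k)$. Define
\[
K_k(\lambda)=\exp\{\psi(\lambda)-g(R_k,\Delta)-\lambda R_k\}.
\]
This function is log-concave and has its maximum value $1$ at $\lambda_k$. It is thus nondecreasing to the left of $\lambda_k$ and nonincreasing to the right.

By Brouwer's theorem, some $c\in[0,1]^{m+1}$ satisfies
\[
c_k=\Big|1-\sum_{l\ne k}c_lK_l(\lambda_k)\Big|^+\quad\text{for all }k.
\]
Put $U=\sum_kc_kK_k$. Then $U(\lambda_k)\ge1$ for all $k$, with equality when $c_k>0$. Since each $\log K_k$ is $B$-Lipschitz, $U\ge e^{-\eps}$ on $[0,1]$.

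Fix $\lambda$ and consider the nonzero terms of $U(\lambda)$ with $\lambda_k\le\lambda$. If $l$ is the largest of their indices, monotonicity bounds their sum by $U(\lambda_l)=1$. Likewise, the terms with $\lambda_k\ge\lambda$ sum to at most $1$. Hence $U\le2$. At $\lambda=0$ all terms are of the second kind, so $U(0)=1$.

Let $\xi=R_k$ with probability $c_ke^{-g(R_k,\Delta)}$. These numbers sum to $U(0)=1$, and $\E[e^{-\lambda\xi}]=U(\lambda)e^{-\psi(\lambda)}$. \hfill\IEEEQED

\medskip
{\it Proof of the upper bounds in Theorem~\ref{th:one}:}
First let $\Delta=0$. Index the layers by the values of $\xi$ in Lemma~\ref{lm:laplace}, with $V_\xi=\{(\xi,0),(0,1)\}$. Then $\inf_\mu\Phi(\mu,\lambda)=\E[e^{-\lambda\xi}]$. Lemma~\ref{lm:dual} gives
\[
g(R,0)-\log2-\eps\le G(R,0)\le g(R,0)+\eps.
\]

Next let $\Delta>0$, and write $\gamma(R)=g(R,\Delta)$ and $\psi=\psi_\Delta$. Take an integer $m\ge1$ and $0<\delta<1$, and set $\Delta'=\Delta/(1-\delta)$. For $k=1,\dots,m$, put
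\[
R_k=\frac{kB}{m},\qquad p_k=\frac{\delta}{m}e^{-\gamma(R_k)/\delta}.
\]
Put also $R_0=B$ and $p_0=1-\sum_{k\ge1}p_k\ge1-\delta$. Let $V_k=\{(R_k/\delta,0),(0,\Delta')\}$ for $0\le k\le m$. For $k\ge1$,
\begin{align*}
\Phi(\mu,\lambda)&\ge(1-\delta)e^{-\mu\Delta'}
+\frac{\delta}{m}e^{-(\gamma(R_k)+\lambda R_k)/\delta}\\
&\stackrel{\rm(a)}{\ge}m^{-\delta}e^{-\gamma(R_k)-\lambda R_k-\mu\Delta}.
\end{align*}
Step (a) is the weighted arithmetic--geometric mean inequality. Thus $G(R_k,\Delta)\le\gamma(R_k)+\delta\log m$. By Property~\ref{pr:G}~a) and~c), for all $R$,
\[
G(R,\Delta)\le\gamma(R)+\delta\log m+B/m.
\]

For the other direction, given $\lambda$, choose $\mu=\psi(\lambda)/(\delta\Delta')$. Since $\psi(\lambda)\le\lambda B$ and $\psi(\lambda)\le\gamma(R_k)+\lambda R_k$, we have $\Phi\le(1+\delta)e^{-\psi(\lambda)/\delta}$. Therefore
\[
\Omega^{(\mu,\lambda)}-\mu\Delta\ge\psi(\lambda)-\delta-\eps,
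\]
and Lemma~\ref{lm:dual} gives $G(R,\Delta)\ge\gamma(R)-\delta-\eps$. Take $m$ large, and then $\delta$ and $\eps$ small. \hfill\IEEEQED

\medskip
{\it Proof of the upper bound in Theorem~\ref{th:N}:}
Let $\cD=\{\Delta_1,\dots,\Delta_N\}$. Take independent variables $\xi_j$ from Lemma~\ref{lm:laplace}, one for each $\Delta_j$. Index the layers by the values of $(\xi_1,\dots,\xi_N)$, with
\[
V=\{(\xi_1,\Delta_1),\dots,(\xi_N,\Delta_N),(B,0),(0,B)\}.
\]
For each $j$ we have $\Phi\ge\exp\{-\eps-\psi_{\Delta_j}(\lambda)-\mu\Delta_j\}$, so $G(R,\Delta_j)\le g(R,\Delta_j)+\eps$. Also,
\begin{align*}
\Phi&\le\sum_{j=1}^N2e^{-\psi_{\Delta_j}(\lambda)-\mu\Delta_j}
+\max\{e^{-\lambda B},e^{-\mu B}\}\\
&\le(2N+1)e^{-\omega_g(\mu,\lambda)}.
\end{align*}
Hence $G\ge g-\log(2N+1)-\eps$ everywhere. \hfill\IEEEQED

\medskip
{\it Proof of the upper bounds in Theorem~\ref{th:all}:}
Let $h=L/m$ for an integer $m\ge1$. By uniform continuity, there is a grid $\Gamma=\{0,B/n,\dots,B\}^2$ such that, for every $z\in[0,\infty)^2$, the largest grid point $v\le z$ has $g(v)\le g(z)+h$. For $0\le i\le m$, put
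\[
V_i=\{v\in\Gamma:g(v)\le(i+2)h\}.
\]
Each $V_i$ contains $(B,0)$ and $(0,B)$. Let $p_i=e^{-ih}(1-e^{-h})$ for $i<m$, and $p_m=e^{-L}$.

Suppose that $z=(R,\Delta)$ has $g(z)\le L$, and let $i=\lfloor g(z)/h\rfloor$. The grid point below $z$ lies in $V_i,\dots,V_m$, and these layers have total probability $e^{-ih}$. Hence $\Phi\ge e^{-ih-\lambda R-\mu\Delta}$, which gives $G(z)\le ih\le g(z)$.

In the other direction,
\begin{align*}
\Phi&\le\sum_ip_ie^{(i+2)h-\omega_g}
=\{1+m(1-e^{-h})\}e^{2h-\omega_g}\\
&\le(1+L)e^{2h-\omega_g}.
\end{align*}
Thus $G\ge g-\log(1+L)-2h-\eps$ everywhere, where $h$ and $\eps$ are arbitrarily small. Finally, $\kappa_{\rm bd}(L)\le\kappa_{\rm tr}(L)$ by definition. \hfill\IEEEQED

\section{Lower bounds for finitely many levels}

The obstruction is a large flat face in the graph of $g$. We show that suitable boundary points of the face require nearly disjoint source distributions. Mixing these distributions then lowers the exponent inside the face.

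Let $q=\sum_{i=1}^n\alpha_iq_i$ be a mixture, and let $J$ be the mixing index. The chain rules give
\begin{equation}
\begin{aligned}
&D(q)=\textstyle\sum_i\alpha_iD(q_i)-I(J;X),\\
&\big|I(q)-\textstyle\sum_i\alpha_iI(q_i)\big|\le\log n.
\end{aligned}\label{mix}
\end{equation}

Fix a finite set $\cD$, a number $C>\kappa(\cD)$, and $0<\lambda<1$. Choose $\eta>0$ with $\kappa(\cD)+\eta\max\cD<C$. Let $\rho:[0,\infty)\to[0,1]$ be continuous, convex and nonincreasing. For $A=1,2,\dots$, the function
\[
g_A(R,\Delta)=\big|\lambda(A-R)+(1-\lambda)|A\rho(\Delta)-R|^+-\eta\Delta\big|^+
\]
is admissible. Approximate it on $\cD$, and recall that $D(q)\ge G(I(q),\Delta)$ whenever $\bar d(q)\le\Delta$. For each $A$, we obtain a source and numbers $a,b\ge0$, with $a+b\le C$, such that the following hold for all $\Delta\in\cD$.
\begin{itemize}
\item Every $q$ with $\bar d(q)\le\Delta$ satisfies
\begin{equation}
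D(q)+\lambda I(q)\ge\lambda A+(1-\lambda)|A\rho(\Delta)-I(q)|^+-b.\label{face}
\end{equation}
\item For every $r\in[\rho(\Delta),1]$, some $q$ with $\bar d(q)\le\Delta$ satisfies
\begin{equation}
D(q)+|I(q)-Ar|^+\le\lambda A(1-r)+a.\label{wit}
\end{equation}
\end{itemize}
Here the term $\eta\Delta$ has been absorbed into $b$. We call the distribution in (\ref{wit}) a \emph{witness} for $(r,\Delta)$. Since $|t|^+\ge\lambda t+\min\{\lambda,1-\lambda\}|t|$, (\ref{face}) and (\ref{wit}) show that a witness satisfies
\begin{equation}
\begin{gathered}
D(q)+\lambda I(q)\le\lambda A+a,\\
I(q)=Ar+O(1),\quad D(q)=\lambda A(1-r)+O(1).
\end{gathered}\label{witness}
\end{equation}
All limits and $O(1)$ terms in this section refer to $A\to\infty$. The \emph{overlap} of $q$ and $q'$ is $\sum_x\min\{q_X(x),q'_X(x)\}$.

\begin{lemma}\label{lm:disjoint}
If witnesses for $n$ fixed pairs have pairwise overlaps tending to zero, then $C\ge(1-\lambda)\log n$.
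\end{lemma}

{\it Proof:} Let $q$ be their uniform mixture, so that $\bar d(q)\le\max\cD$. The least error probability in estimating $J$ from $X$ is at most the sum of the overlaps. By Fano's inequality, $I(J;X)\to\log n$. Now (\ref{mix}), (\ref{face}) and (\ref{witness}) give
\begin{align*}
\lambda A-b&\le D(q)+\lambda I(q)\\
&\le\lambda A+a-I(J;X)+\lambda\log n.
\end{align*}
Let $A\to\infty$. \hfill\IEEEQED

\medskip
Suppose instead that the overlap of two witnesses $q,q'$ is at least a constant $\sigma\in(0,1)$ along a subsequence. Choose a distribution $\pi$ with $\sigma\pi\le\min\{q_X,q'_X\}$, and put $u=\pi\,q_{Y|X}$ and $u'=\pi\,q'_{Y|X}$. There are then joint distributions $v,v'$ with
\begin{equation}
\begin{gathered}
q=\sigma u+(1-\sigma)v,\quad q'=\sigma u'+(1-\sigma)v',\\
D(u)=D(u').
\end{gathered}\label{split}
\end{equation}

{\it Proof of the lower bound in Theorem~\ref{th:one}:}
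Take $\cD=\{0\}$ and $\rho\equiv0$. Let $q$ and $q'$ be witnesses for $(1,0)$ and $(0,0)$, so that $D(q)=O(1)$ and $I(q')=O(1)$. If (\ref{split}) held along a subsequence, then (\ref{mix}) and nonnegativity would give
\[
D(u')=D(u)=O(1),\quad I(u')=O(1),\quad\bar d(u')=0.
\]
This contradicts (\ref{face}). So the overlap tends to zero, and Lemma~\ref{lm:disjoint} gives $C\ge(1-\lambda)\log2$. Let $\lambda\downarrow0$ and $C\downarrow\kappa(\{0\})$. \hfill\IEEEQED

\medskip
{\it Proof of the lower bound in Theorem~\ref{th:N}:}
Let $\cD=\{\Delta_1<\dots<\Delta_N\}$, $\rho(\Delta)=e^{-\Delta}$, and $\rho_k=\rho(\Delta_k)$. Let $q_k$ be a witness for $(\rho_k,\Delta_k)$. We claim that the overlap of $q_i$ and $q_j$ tends to zero if $i\ge2$ and $i+4\le j\le N-1$. Given the claim, we apply Lemma~\ref{lm:disjoint} to the $\lfloor(N+1)/4\rfloor$ indices $2,6,10,\dots$ below $N$, and let $\lambda\downarrow0$ and $C\downarrow\kappa(\cD)$. The statement for infinite sets follows because $\kappa$ is monotone under inclusion.

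Suppose that the claim fails, so that (\ref{split}) holds along a subsequence with $q=q_i$ and $q'=q_j$. Associate the triple $(D/A,I/A,\bar d)$ with each joint distribution. By (\ref{mix}), (\ref{witness}) and nonnegativity, the triples of $q_1,\dots,q_N,u,v,u',v'$ are bounded. Pass to a subsequence on which they all converge.

Let $\mathcal K$ be the set of pairs $(\delta,r)$ such that $(\lambda(1-r),r,\delta)$ is a limit of triples along this subsequence. By (\ref{mix}), limiting triples are affine under mixing, so $\mathcal K$ is convex. The function
\[
\phi(\Delta)=\inf\{r:(\delta,r)\in\mathcal K,\ \delta\le\Delta\}\in[0,\infty]
\]
is therefore convex and nonincreasing.

The witnesses show that $\phi(\Delta_k)\le\rho_k$. In particular, $\phi$ is finite and continuous on $(\Delta_1,\infty)$. Dividing (\ref{face}) by $A$ shows that $\phi(\Delta)\ge\rho_k$ for $\Delta<\Delta_k$. Hence
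\[
\phi(\Delta_k)=\rho_k,\qquad2\le k\le N.
\]
For $2\le k\le N-1$, let $\ell_k$ be a supporting line of $\phi$ at $\Delta_k$. Its slope is negative because $\rho_{k+1}<\rho_k$, and $\mathcal K$ lies on or above it. It follows that $\bar d(q_k)\to\Delta_k$.

We next show that $u$ and $v$ yield points of $\mathcal K$. For $t$ near $\sigma$, the mixture $tu+(1-t)v$ has limiting distortion below $\Delta_N$. By (\ref{face}), its limiting value of $(D+\lambda I)/A$ is at least $\lambda$. This value is affine in $t$ and equals $\lambda$ at $t=\sigma$. It therefore equals $\lambda$ for all $t\in[0,1]$, as required.

The two points lie on or above $\ell_i$, and a proper convex combination of them lies on $\ell_i$. So both lie on $\ell_i$. If $(\delta,r)$ is the point of $u$, then $r=\phi(\delta)$, and $\phi=\ell_i$ between $\Delta_i$ and $\delta$. No three of the points $(\Delta_k,\rho_k)$ are collinear. Hence $\delta<\Delta_{i+2}$, and
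\[
r\ge\ell_{i+2}(\delta)>\rho_{i+2}.
\]
The same argument for $u'$ gives a point $(\delta',r')\in\mathcal K$ with $r'=\phi(\delta')$ and $\delta'>\Delta_{j-2}$. Thus $r'\le\rho_{j-2}\le\rho_{i+2}<r$. But $D(u)=D(u')$ forces $\lambda(1-r)=\lambda(1-r')$, a contradiction. \hfill\IEEEQED

\section{A linear inequality and the exact bound}

To obtain the exact constant in Theorem~\ref{th:all}, we need a constraint that also applies to nearby heights, where the distributions may overlap.

\begin{lemma}\label{lm:maximal}
Let $1<\tau<T$ and $0<\lambda\le1/T$. Let $s_0\ge\dots\ge s_m\ge0$ and $0=z_{-1}<z_0<\dots<z_m$. Every source satisfies
\begin{multline}
\sum_{j=0}^m(z_j-z_{j-1})
\left\{\frac{Z(s_j,\tau\lambda)}{z_j^\tau}-\frac{Z(s_j,T\lambda)}{z_j^T}\right\}\\
\le\frac{\tau}{\tau-1}(m+1)^\lambda Z(s_m,\lambda).\label{maximal}
\end{multline}
\end{lemma}

{\it Proof:} Let $Q_j$ attain $Z(s_j,\tau\lambda)$ in (\ref{Z}), and let $\bar Q$ be the average of $Q_0,\dots,Q_m$. With $X\sim P$, put
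\[
W_j=f_{Q_j,s_j}(X)^\lambda,\quad
W=\{(m+1)f_{\bar Q,s_m}(X)\}^\lambda.
\]
Since $d\ge0$ and $s_j\ge s_m$, we have $W_j\le W$. By (\ref{Z}),
\begin{gather*}
\E[W_j^\tau]=Z(s_j,\tau\lambda),\quad\E[W_j^T]\le Z(s_j,T\lambda),\\
\E[W]\le(m+1)^\lambda Z(s_m,\lambda).
\end{gather*}
For $w\ge0$ we have $w^\tau-w^T\le\min\{w,1\}^\tau$. Hence the left side of (\ref{maximal}) is at most
\begin{align*}
&\E\Big[\sum_j(z_j-z_{j-1})\min\{W/z_j,1\}^\tau\Big]\\
&\stackrel{\rm(a)}{\le}\E\Big[\int_0^\infty\min\{W/z,1\}^\tau dz\Big]
=\frac{\tau}{\tau-1}\E[W].
\end{align*}
Step (a) holds because the integrand is nonincreasing in $z$. \hfill\IEEEQED

\medskip
{\it Proof of the lower bounds in Theorem~\ref{th:all}:}
Fix $H>0$, an integer $m\ge1$, numbers $1<\tau<T$, and $0<\lambda_0\le\min\{1/T,H\}$. Put $h=H/m$ and $M=H/\lambda_0\ge1$. For $0\le j\le m$, let
\[
R_j=\frac{H-jh}{\lambda_0},\qquad s_j=M^{-j}.
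\]
Let $\Delta_0=0$, and $\Delta_j=M^j$ for $j\ge1$. Define
\begin{align*}
\omega(\mu,\lambda)&=\min\Big\{\mu M^{m+1},
\min_{0\le j\le m}(jh+\lambda R_j+\mu\Delta_j)\Big\},\\
g(R,\Delta)&=\sup_{0\le\lambda\le T\lambda_0,\,\mu\ge0}
\{\omega(\mu,\lambda)-\lambda R-\mu\Delta\}.
\end{align*}
Since $\omega(0,0)=0$ and $\omega\le\lambda M$, we have $0\le g\le TH$. The function $g$ is lower semicontinuous, satisfies Property~\ref{pr:G}~a)--c), and vanishes if $R\ge M$ or $\Delta\ge M^{m+1}$. It is therefore admissible. Also, $g(R_j,\Delta_j)\le jh\le H$.

Suppose that a source has $G\le g+a$ on $\{g\le H\}$ and $G\ge g-b$ everywhere. Let $1\le t\le T$, $\lambda=t\lambda_0$, and $\mu=\lambda s_j$. In the minimum defining $\omega$, a term with index $i\le j$ is at least
\[
tH-(t-1)ih\ge tH-(t-1)jh.
\]
Every other term is at least $\mu M^{j+1}=tH$. By Lemma~\ref{lm:dual}, $\Omega^{(\mu,\lambda)}\ge\omega(\mu,\lambda)-b$, and so
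\begin{equation}
Z(s_j,t\lambda_0)\le e^{b-tH+(t-1)jh}.\label{Zup}
\end{equation}
Lemma~\ref{lm:dual} also gives $\Omega^{(\mu,\lambda)}\le G(R_j,\Delta_j)+\lambda R_j+\mu\Delta_j$. Since $s_j\Delta_j\le1$,
\begin{equation}
Z(s_j,t\lambda_0)\ge e^{-a-t\lambda_0-tH+(t-1)jh}.\label{Zlow}
\end{equation}

Apply Lemma~\ref{lm:maximal} with $\lambda=\lambda_0$ and $z_j=\theta e^{jh-H}$, where $\theta>1$. Put
\[
S=\sum_{j=0}^m\frac{z_j-z_{j-1}}{z_j}=1+m(1-e^{-h}),
\]
which tends to $1+H$ as $m\to\infty$. Substituting (\ref{Zup}) and (\ref{Zlow}) and cancelling $e^{-H}$, we obtain
\[
S\big(\theta^{1-\tau}e^{-a-\tau\lambda_0}-\theta^{1-T}e^b\big)
\le\frac{\tau}{\tau-1}(m+1)^{\lambda_0}e^b.
\]
Equivalently,
\begin{equation}
e^{-(a+b)}\le e^{\tau\lambda_0}
\left\{\frac{\tau}{\tau-1}\frac{(m+1)^{\lambda_0}\theta^{\tau-1}}{S}
+\theta^{\tau-T}\right\}.\label{master}
\end{equation}

For (\ref{exact}), take $H=L$. Choose $m$ and $\tau$ large, then $\theta>1$ with $\theta^{\tau-1}$ close to $1$, then $T$ large, and finally $\lambda_0$ small. The right side of (\ref{master}) comes arbitrarily close to $1/(1+L)$. None of these choices depends on the source, so $\kappa_{\rm tr}(L)\ge\log(1+L)$.

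For (\ref{bounded}), take $\tau=2$, $\theta=e$, $T=2+\log L$, and $H=L/T$. Then $g(0,0)\le L$. Choose $m$ with $S\ge H$. As $\lambda_0\downarrow0$, the right side of (\ref{master}) tends to
\[
\frac{2e}{S}+\frac1L\le\frac{2eT+1}{L}<\frac{6T}{L}.
\]
Hence $a+b\ge\log(L/(6T))$ for small $\lambda_0$. \hfill\IEEEQED

\section{Conclusion}

Monotonicity, convexity and the Lipschitz condition describe the correct decoding exponent completely, up to uniform limits, at one positive distortion level. They fall short by exactly one bit at level zero and by $\log N+O(1)$ on any $N$ levels. Over all levels, with overshoot counted up to height $L$, they fall short by exactly $\log(1+L)$. We have not determined the bounded term in Theorem~\ref{th:N}, nor closed the gap of order $\log\log L$ in (\ref{bounded}).

\appendices

\section{Proof of Lemma~\ref{lm:dual}}\label{app:dual}

Let $\tilde g$ be the right side of (\ref{dual2}). By the definition of $\omega_g$, $\tilde g\le g$. At a point with $R,\Delta>0$, $g$ has a subgradient $(-\lambda,-\mu)$. Property~\ref{pr:G}~a) and~c) give $0\le\lambda\le1$ and $\mu\ge0$, so $\tilde g=g$ there. At a boundary point,
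\[
\tilde g(R,\Delta)\ge\tilde g(R+t,\Delta+t)=g(R+t,\Delta+t),
\]
which tends to $g(R,\Delta)$ as $t\downarrow0$. Equation (\ref{dual1}) follows by taking $-\lambda$ to be the right derivative of $g(\cdot,\Delta)$ at $R$.

The inequality $|I-R|^+\ge\lambda(I-R)$ gives $\omega_G\ge\Omega^{(\mu,\lambda)}$. The inequality $G(I(q),\bar d(q))\le D(q)$ gives the reverse.

For (\ref{Z}), substitute $I(q)=\min_QD(q_{Y|X}\|Q|q_X)$ in the definition of $\Omega^{(\lambda s,\lambda)}$. For fixed $Q$ and $q_X$, the Gibbs variational formula shows that the minimum over $q_{Y|X}$ is
\[
D(q_X\|P)-\lambda\E_{q_X}[\log f_{Q,s}(X)].
\]
By the same formula, the minimum of this over $q_X$ is $-\log\E_P[f_{Q,s}(X)^\lambda]$. It remains to minimize over $Q$. \hfill\IEEEQED

\section{Proof of Lemma~\ref{lm:layers}}\label{app:layers}

Write $v=(R_v,\Delta_v)$, and let $B_0>0$ bound the coordinates of all points of the sets $V_i$. Choose $n$ so large that $\beta_v=\lceil ne^{-R_v}\rceil/n$ satisfies $\beta_v\le e^{\eps/2-R_v}$ for all these points.

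The source letters are pairs $(i,u)$ with $u\in\mathbb Z_n$, and $P(i,u)=p_i/n$. A reproduction letter consists of an element $w\in\mathbb Z_n$ and one choice $v_i\in V_i$ for every layer $i$. The distortion between these two letters is $\Delta_{v_i}$ if
\[
(u-w)\bmod n\in\{0,\dots,n\beta_{v_i}-1\},
\]
and it is a large constant $K>B_0$ otherwise. Taking $w=u$ and $\Delta_{v_i}=0$ shows that each source letter has a reproduction with zero distortion.

If $\lambda=0$, then $\Phi=1$ and $\Omega^{(\mu,0)}=0$. Let $\lambda>0$ and $s=\mu/\lambda$. Choose each $v_i$ to attain the maximum in $\Phi$, and let $Q$ be uniform in $w$. Then $f_{Q,s}(i,u)\ge\exp(-R_{v_i}-s\Delta_{v_i})$, so (\ref{Z}) gives $Z(s,\lambda)\ge\Phi$.

For an arbitrary $Q$,
\[
\frac1n\sum_uf_{Q,s}(i,u)\le\max_{v\in V_i}\beta_ve^{-s\Delta_v}+e^{-sK}.
\]
Concavity and subadditivity of $t\mapsto t^\lambda$ give
\[
Z(s,\lambda)\le e^{\eps/2}\Phi+e^{-\mu K}.
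\]
Each $V_i$ has a point with $R=0$, so $\Phi\ge e^{-\mu B_0}$. If $\mu\le\eps/B_0$, then $Z\le1\le e^\eps\Phi$. Otherwise,
\[
e^{-\mu K}\le e^{-\eps(K-B_0)/B_0}\Phi\le(e^\eps-e^{\eps/2})\Phi
\]
for a sufficiently large $K$ that does not depend on $(\mu,\lambda)$. In both cases $\Phi\le Z(s,\lambda)\le e^\eps\Phi$. \hfill\IEEEQED

\end{document}
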